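\documentclass[letterpaper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\NLS}{\mathrm{NLS}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sB}{\mathsf{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Minimax parametric estimation for spherical autoregressions]{Minimax parametric estimation for spherical autoregressions with arbitrary noise covariance}
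\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the parameters of a spherical autoregressive operator with eigenvalues $G\ell^{-\alpha}$ from $N$ time steps, when the Gaussian noise has an unknown, possibly anisotropic, covariance operator. An explicit estimator is shown to be asymptotically normal for every $\alpha>0$, uniformly over all injective covariance operators. For isotropic noise and $\alpha>1$, it is efficient and strictly improves on nonlinear least squares. It also attains the minimax rate, which is $N^{-1/2}$ for $\alpha>1$, $(N\log^3N)^{-1/2}$ for $\alpha=1$ and $N^{-1+\alpha/2}$ for $\alpha<1$, even if the whole field is observed. In the first two cases it attains the exact minimax constant.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The subject of this paper is the optimal estimation of the spectral parameters of a first order autoregression on the unit sphere, when nothing is known about the spatial covariance of the noise. The model, called SPHAR(1) in \cite{CM21}, is the functional autoregression (see \cite{Bos00})
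\begin{equation}\label{eq:model}
T(x,t)=\Phi T(\cdot,t-1)(x)+Z(x,t),\qquad (x,t)\in\mathbb{S}^2\times\mathbb{Z}.
\end{equation}
The fields $Z(\cdot,t)$ are independent, identically distributed, centered and Gaussian. The operator $\Phi$ commutes with rotations, so that $\Phi Y_{\ell,m}=\phi_\ell Y_{\ell,m}$ for the real spherical harmonics $Y_{\ell,m}$. Hence the harmonic coefficients of $T$ and $Z$ obey
\begin{equation}\label{eq:ar}
a_{\ell,m}(t)=\phi_\ell\, a_{\ell,m}(t-1)+z_{\ell,m}(t).
\end{equation}
We observe $T$ at the times $0,\dots,N$, and estimate $\theta=(G,\alpha)$ in the parametric model
\begin{equation}\label{eq:power}
\phi_\ell=G\ell^{-\alpha},\qquad \ell\ge1 .
\end{equation}

This problem was posed by Caponera and Durastanti \cite{CD22}, whose paper is the closest to ours. They assume that $\alpha>1$ and that $Z$ is isotropic, with angular power spectrum $C_{\ell;Z}=H\ell^{-\gamma}$, $\gamma>2$. Their main result (Theorem 3.9 in the arXiv version) states that the nonlinear least squares (NLS) estimator satisfies
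\begin{equation}\label{eq:CD}
\sqrt N\,(\widehat\alpha^{\NLS}_N-\alpha)\overset{d}{\to}\cN(0,\sigma^2_{\NLS}),
\end{equation}
with the variance recalled in \eqref{eq:nls} below. Optimality is not discussed there. The spectral index of a single isotropic field is estimated in \cite{DLM14}. Nonparametric estimators of $\Phi$ are studied in \cite{CM21,CDV21,DV26}, and minimax prediction for general functional autoregressions in \cite{MR26}. The risk bounds of \cite{DV26} allow correlation between different multipoles, but they keep isotropy within each multipole, and the joint limit theorems of that paper require independent multipoles.

Here the covariance operator $\Sigma$ of $Z$ is only assumed to be injective, and $\alpha$ is any positive number. We construct an estimator $\widehat\theta_N=(\widehat G_N,\widehat\alpha_N)$ which improves on \eqref{eq:CD} in three ways.
\begin{enumerate}[label=(\roman*)]
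\item It is jointly asymptotically normal for every $\alpha>0$, uniformly in $\Sigma$ (Theorem \ref{th:clt}). No isotropy, spectral decay, sparsity or bound on condition numbers is needed.
\item In the setting of \cite{CD22}, the asymptotic variance of $\widehat\alpha_N$ is the information bound $1/I_\infty$, see \eqref{eq:I}. This is always strictly smaller than $\sigma^2_{\NLS}$, by a factor which diverges as $\alpha\downarrow1$. Anisotropy never increases the asymptotic variance.
\item It is locally asymptotically minimax among all estimators based on the whole field (Theorem \ref{th:minimax}). The minimax error has size
\[
\frac1{\sqrt{NI_\infty}}\quad(\alpha>1),\qquad \frac{\sqrt{48}}{|G|\sqrt{N\log^3N}}\quad(\alpha=1),\qquad N^{-1+\alpha/2}\quad(0<\alpha<1).
\]
The first two constants are exact. In the third case we determine the rate only.
\end{enumerate}
For $\alpha\le1$ and isotropic noise, the Fisher information at fixed $N$ diverges with the resolution. The lower bound in (iii) shows that, when $\Sigma$ is unknown, the multipoles much larger than $\sqrt N$ are useless in the worst case. A loss of information caused by an unknown second covariance is familiar from separable matrix normal models, see \cite{Efr09,Hof16}. The present model is not separable, since $\phi_\ell$ varies with $\ell$ and $\Sigma$ need not commute with $\Phi$.

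The estimator regresses each harmonic coefficient on all the previous ones, as in the Cholesky parametrization of a covariance matrix \cite{Pou99}. Since up to a constant times $N$ regressions are combined, their biases cannot be ignored. We remove them exactly by Gaussian integration by parts. Recentering an estimating function is an idea taken from \cite{MT90} and, for autoregressions, from \cite{DJ16}. The regressions are then combined by Le Cam's one-step method. Uniformity in $\Sigma$ relies on a matrix inequality of \cite{BBvH23}. For the lower bound we use a prior on $\Sigma$ under which the temporal covariances of successive multipoles form a Markov chain of Wishart matrices. Such chains appear, for a different purpose, as deep Wishart processes in \cite{AYO21}.

Section \ref{sec:prel} fixes the notation and the assumptions. Section \ref{sec:main} defines the estimator and establishes its consistency, asymptotic normality and optimality. The lemmas used there are proved in Section \ref{sec:proofs}.

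\section{Preliminaries}\label{sec:prel}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{\HS}$ for the operator and Hilbert--Schmidt norms, $s_{\min}$ for the smallest singular value and $\preceq$ for the order of symmetric matrices. We set $\Pi(x)=\Pr(|\cN(0,1)|>x)$. Background on spherical random fields can be found in \cite{MP11}.

Since \eqref{eq:power} concerns $\ell\ge1$, we work in the subspace of $L^2(\mathbb{S}^2)$ spanned by $\{Y_{\ell,m}:\ell\ge1,|m|\le\ell\}$. Let $\cC$ be the set of all injective, nonnegative, self-adjoint, trace class operators on this space. We call $\Sigma\in\cC$ \emph{diagonal} if it is diagonal in this basis. Isotropic noise has a diagonal covariance. The projection of $T$ on the multipoles $\ell\le L$ is denoted by $T_L$.

\begin{condition}\label{cond:model}
The field $T$ is the stationary solution of \eqref{eq:model}. The eigenvalues of $\Phi$ satisfy \eqref{eq:power}, with
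\[
\theta=(G,\alpha)\in\Theta=\{0<|G|<1,\ \alpha>0\},
\]
and the Gaussian noise has covariance operator $\Sigma\in\cC$.
\end{condition}

Throughout, $\theta$ ranges over a fixed compact set $\cK\subset\Theta$ and $N$ is large. The positive constants $c,C$, the threshold on $N$, and the symbols $o,O,o_p,O_p$ are uniform in $\theta\in\cK$, in $\Sigma\in\cC$ and in the index $j$ introduced next, unless the parameters are said to be fixed.

We enumerate the harmonics by $j=\ell^2+\ell+m\ge1$. We write $\ell_j=\lfloor\sqrt j\rfloor$, $\varphi_j=\phi_{\ell_j}$, $a_j=a_{\ell,m}$ and $z_j=z_{\ell,m}$. By the Cholesky decomposition,
\begin{equation}\label{eq:chol}
z_j(t)=\sigma_j\eta_j(t)+\sum_{i<j}c_{ji}\eta_i(t),\qquad \sigma_j>0,
\end{equation}
where all the $\eta_j(t)$ are independent and standard Gaussian. Consider the vectors of $\reals^N$
\[
x_j^+=(a_j(t))_{t=1}^N,\qquad x_j^-=(a_j(t-1))_{t=1}^N,\qquad \eta_j=(\eta_j(t))_{t=1}^N.
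\]
Let $\cF_j$ be generated by $\eta_1,\dots,\eta_j$ and by all the variables $\eta_i(t)$ with $i\ge1$, $t\le0$. Put $\Ex_j=\Ex[\,\cdot\mid\cF_{j-1}]$. Let $\sB$ be the $N\times N$ shift matrix, with ones on the first subdiagonal and zeros elsewhere, and define
\[
A(\phi)=\sB(\Id-\phi\sB)^{-1},\qquad A_j=A(\varphi_j).
\]
The matrix $A(\phi)$ is strictly lower triangular, $A'(\phi)=A(\phi)^2$, and $\|A(\phi)\|\le(1-|\phi|)^{-1}$. Solving \eqref{eq:ar} gives
\begin{equation}\label{eq:lag}
x_j^-=\sigma_j(A_j\eta_j+\mu_j),\qquad \sigma_j\mu_j=A_j\sum_{i<j}c_{ji}\eta_i+a_j(0)(\varphi_j^{t-1})_{t=1}^N .
\end{equation}
The vector $\mu_j$ is $\cF_{j-1}$-measurable. It can be arbitrarily large as $\Sigma$ varies.

Next we introduce the information quantities. We have $\nabla\phi_\ell=\phi_\ell\,(1/G,-\log\ell)^\top$. For $L\ge2$, set
\[
J_L=\sum_{\ell=1}^L(2\ell+1)\frac{\nabla\phi_\ell\nabla\phi_\ell^\top}{1-\phi_\ell^2},\qquad \pi_\ell=\frac{(2\ell+1)\phi_\ell^2}{1-\phi_\ell^2},\qquad D_L=\sum_{\ell=1}^L\pi_\ell,\qquad b_L=\frac1{D_L}\sum_{\ell=1}^L\pi_\ell\log\ell,
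\]
and
\begin{equation}\label{eq:I}
I_L=\sum_{\ell=1}^L\pi_\ell(\log\ell-b_L)^2=\min_{b\in\reals}\sum_{\ell=1}^L\pi_\ell(\log\ell-b)^2 .
\end{equation}
For diagonal $\Sigma$, the matrix $J_L$ is the Fisher information in one transition of $T_L$. Direct inversion gives $\det J_L=D_LI_L/G^2$, $(J_L^{-1})_{22}=1/I_L$, and
\begin{equation}\label{eq:inv}
(J_L^{-1}\nabla\phi_\ell)_2=\frac{\phi_\ell(b_L-\log\ell)}{I_L},\qquad \nabla\phi_\ell^\top J_L^{-1}\nabla\phi_\ell=\phi_\ell^2\Big(\frac1{D_L}+\frac{(\log\ell-b_L)^2}{I_L}\Big).
\end{equation}
If $\alpha>1$, then $J_L,b_L,I_L$ have finite limits $J_\infty,b_\infty,I_\infty$. Otherwise, since $\pi_\ell\sim2G^2\ell^{1-2\alpha}$, comparison with integrals shows that, for fixed $\theta$ and $L\to\infty$,
\begin{equation}\label{eq:Iasym}
I_L\sim\frac{G^2}{6}\log^3L\quad(\alpha=1),\qquad I_L\sim\frac{G^2L^{2-2\alpha}}{4(1-\alpha)^3}\quad(\alpha<1).
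\end{equation}
For local statements we fix $\theta_0=(G_0,\alpha_0)\in\Theta$, take for $\cK$ a neighbourhood of $\theta_0$, and put
\[
\Theta_N=\{\theta\in\Theta:|\theta-\theta_0|\le N^{-1/4}\}.
\]
On $\Theta_N$ we have $\pi_\ell(\theta)/\pi_\ell(\theta_0)\to1$ uniformly in $\ell\le N$. By \eqref{eq:I},
\begin{equation}\label{eq:local}
I_L(\theta)/I_L(\theta_0)\to1\qquad\text{uniformly in }\theta\in\Theta_N\text{ and }2\le L\le N.
\end{equation}

We close with three known facts. The first concerns centered polynomials of degree two in Gaussian variables. Any such polynomial can be written as $U=\sum_i\{\gamma_i(g_i^2-1)+\gamma_i'g_i\}$, with independent standard Gaussian $g_i$. By hypercontractivity, $\Ex|U|^k\le C_k(\Var U)^{k/2}$. Moreover,
\begin{equation}\label{eq:cf}
\begin{aligned}
\log\Ex e^{\ii sU}&=-\sum_i\Big\{\ii s\gamma_i+\tfrac12\log(1-2\ii s\gamma_i)+\frac{s^2\gamma_i'^2}{2(1-2\ii s\gamma_i)}\Big\}\\
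&=-\frac{s^2}2\Var U\,\big(1+O(|s|\max_i|\gamma_i|)\big)
\end{aligned}
\end{equation}
whenever $|s|\max_i|\gamma_i|\le1/4$.

The second is the bound on the smallest singular value in \cite[Section 3]{BBvH23}, which is derived there from Theorem 2.1 of that paper. Let $X$ be an $n_1\times n_2$ matrix, $n_1\ge n_2\ge2$, with centered, jointly Gaussian entries. Let $v(X)^2$ be the operator norm of the covariance matrix of its entries, and let $\sigma(X)^2=\max(\|\Ex X^\top X\|,\|\Ex XX^\top\|)$. Then, for a universal $C$ and every $t\ge0$, with probability at least $1-e^{-t^2}$,
\begin{equation}\label{eq:bbvh}
s_{\min}(X)\ge s_{\min}(\Ex X^\top X)^{1/2}-\|\Ex XX^\top\|^{1/2}-C\big\{(v(X)\sigma(X))^{1/2}(\log n_1)^{3/4}+v(X)t\big\}.
\end{equation}

The third is the H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{vdVW96}. Suppose that the laws $\mathbb{P}_{N,\tau}$, $\tau\in\reals$, satisfy, under $\mathbb{P}_{N,0}$ and for each $\tau$,
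\begin{equation}\label{eq:lan}
\log\frac{d\mathbb{P}_{N,\tau}}{d\mathbb{P}_{N,0}}=\tau U_N-\frac{\tau^2}2+o_p(1),\qquad U_N\overset d\to\cN(0,1).
\end{equation}
Then, for all estimators $\check\tau_N$ and all $x>0$,
\begin{equation}\label{eq:lam}
\sup_{F\subset\reals\text{ finite}}\ \liminf_{N\to\infty}\ \max_{\tau\in F}\mathbb{P}_{N,\tau}(|\check\tau_N-\tau|>x)\ge\Pi(x).
\end{equation}

\section{Sequential least squares estimates in the parametric setting}\label{sec:main}

The estimator uses the multipoles up to $L=L_N$, that is, the first $p=L(L+2)$ harmonic coefficients.

\begin{condition}\label{cond:L}
The truncation level satisfies $L\ge2$ and $p\le N/8$.
\end{condition}

We denote by $L_N^*\sim\sqrt{N/8}$ the largest admissible level. The upper bound does not restrict the data, since any further multipoles can be discarded.

Let $P_j$ be the orthogonal projection of $\reals^N$ on the orthogonal complement of $\operatorname{span}\{x_i^+,x_i^-:i<j\}$. Its rank satisfies $r_j\ge N-2(j-1)\ge3N/4$. Put
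\[
y_j=P_jx_j^-,\qquad e_j(\phi)=P_j(x_j^+-\phi x_j^-).
\]
Writing $y=y_j$, $e=e_j(\phi)$ and $A=A(\phi)$, we define
\begin{equation}\label{eq:psi}
\psi_j(\phi)=\frac{e^\top y}{|y|^2}-\frac1{(r_j-1)|y|^2}\bigg\{|e|^2\tr(P_jA)-e^\top Ae-\frac{2\,y^\top A\big(|e|^2y-(e^\top y)e\big)}{|y|^2}\bigg\}.
\end{equation}
The first term is the least squares estimate of $\varphi_j$ in the $j$-th regression, minus $\phi$. The second is the bias correction. With $w_j(\theta)=\nabla\varphi_j/(1-\varphi_j^2)$, the score and the information functions are
\[
S_N(\theta)=\sum_{j=1}^pw_j(\theta)\,\psi_j(\varphi_j(\theta)),\qquad Q_N(\theta)=-\sum_{j=1}^pw_j(\theta)\nabla\varphi_j(\theta)^\top\,\psi_j'(\varphi_j(\theta)).
\]
As a starting value we take
\[
\widetilde\theta_N=\big(\bar\phi_1,\log_2(\bar\phi_1/\bar\phi_2)\big),\qquad \bar\phi_\ell=\frac{\sum_{t=1}^Na_{\ell,0}(t)a_{\ell,0}(t-1)}{\sum_{t=1}^Na_{\ell,0}(t-1)^2},
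\]
replaced by $(1/2,1)$ if it does not define a point of $\Theta$. Whatever $\Sigma$ is, $a_{\ell,0}$ is a scalar stationary Gaussian AR(1) process. After rescaling it to unit innovation variance, $\bar\phi_\ell-\phi_\ell$ is a ratio whose numerator is centered with variance $O(N)$ and whose denominator is $N/(1-\phi_\ell^2)+O_p(\sqrt N)$. Hence
\begin{equation}\label{eq:pilot}
\widetilde\theta_N-\theta=O_p(N^{-1/2}).
\end{equation}
Our estimator is
\begin{equation}\label{eq:est}
\widehat\theta_N=(\widehat G_N,\widehat\alpha_N)=\widetilde\theta_N+Q_N(\widetilde\theta_N)^{-1}S_N(\widetilde\theta_N),
\end{equation}
with $\widehat\theta_N=\widetilde\theta_N$ if the matrix is singular.

From now on $\theta$ is the true parameter and $\psi_j=\psi_j(\varphi_j)$. The analysis uses the $\cF_{j-1}$-measurable variables
\begin{gather*}
\lambda_j=\|P_jA_j\|_{\HS}^2+|P_j\mu_j|^2,\qquad \beta_j=\frac{\tr(P_jA_j)}{r_j},\\
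h_j=1+\frac{\tr(P_jA_j^2)-2r_j\beta_j^2}{\lambda_j},\qquad v_j=\frac N{\lambda_j}\Big(1+\frac{\tr((P_jA_j)^2)-2r_j\beta_j^2}{\lambda_j}\Big).
\end{gather*}
Let $u_j=(1-\varphi_j^2)^{-1/2}J_L^{-1/2}\nabla\varphi_j$, so that $\sum_{j\le p}u_ju_j^\top=\Id$. Finally, set
\[
\Delta_N=\sqrt N J_L^{-1/2}S_N(\theta)=\sum_{j=1}^p\frac{u_j\sqrt N\psi_j}{(1-\varphi_j^2)^{1/2}},\qquad \overline Q_N=\sum_{j=1}^p\Ex[h_j]\,u_ju_j^\top,\qquad V_N=\sum_{j=1}^p\frac{\Ex[v_j]}{1-\varphi_j^2}\,u_ju_j^\top .
\]

\subsection{Consistency}

We obtain consistency, together with its rate, from a linear expansion.

\begin{theorem}\label{th:cons}
Suppose that Conditions \ref{cond:model} and \ref{cond:L} hold. Then, uniformly in $\theta\in\cK$ and $\Sigma\in\cC$,
\[
\sqrt N J_L^{1/2}(\widehat\theta_N-\theta)=\overline Q_N^{-1}\Delta_N+o_p(1)=O_p(1).
\]
In particular, $\widehat\theta_N$ is consistent and $\widehat\alpha_N-\alpha=O_p((NI_L)^{-1/2})$.
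\end{theorem}

The proof needs three lemmas, valid under the same conditions and proved in Section \ref{sec:proofs}. Fix $\bar g$ with $\max_{\cK}|G|<\bar g<1$, and let $\Xi_j=\sup_{|\phi|\le\bar g}(|\psi_j'(\phi)|+|\psi_j''(\phi)|)$.

\begin{lemma}\label{lem:J}
We have $\sum_{j\le p}\varphi_j^2\le D_L\le CN^{1-c}$ and $\|J_L^{-1}\|\le C\log^2N/D_L$.
\end{lemma}

\begin{lemma}\label{lem:psi}
For every $j\le p$, the following statements hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The variable $\psi_j$ is $\cF_j$-measurable, $\Ex_j\psi_j=0$ and $\Ex_j\psi_j^2\le C/N$.
\item $\Ex|\psi_j'(\varphi_j)+h_j|\le C/\sqrt N$ and $\Ex\,\Xi_j\le C$.
\item $h_j\ge1/3$, $\ |h_j-1|+|v_j-N/\lambda_j|\le Cj/N$, and $\ 0\le v_j\le(1-\varphi_j^2)(1+Cj/N)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:conc}
As $N\to\infty$, $\ \max_{j\le p}\big(\Ex|h_j-\Ex h_j|+\Ex|v_j-\Ex v_j|\big)=o(1)$.
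\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:cons}]
By Lemma \ref{lem:psi}, the $\psi_j$ are martingale differences, $\Ex|\Delta_N|^2\le C$ and $\overline Q_N\succeq\Id/3$. Since $\sum_j|u_j|^2=2$, Lemmas \ref{lem:psi}(b) and \ref{lem:conc} give
\begin{equation}\label{eq:Q}
J_L^{-1/2}Q_N(\theta)J_L^{-1/2}=-\sum_ju_ju_j^\top\psi_j'(\varphi_j)=\overline Q_N+o_p(1).
\end{equation}

By \eqref{eq:pilot}, we may work on the event $|\widetilde\theta_N-\theta|\le N^{-1/2}\log N$. A tilde will denote evaluation at $\widetilde\theta_N$. On the segment from $\theta$ to $\widetilde\theta_N$, the derivatives of order $k\le2$ of $\varphi_j(\cdot)$ are bounded by $C|\varphi_j|\log^kN$. Therefore $|\widetilde w_j|+|w_j|\le C|\varphi_j|\log N$, and
\begin{equation}\label{eq:taylor}
\begin{gathered}
|\widetilde\varphi_j-\varphi_j|\le C|\varphi_j|\frac{\log^2N}{\sqrt N},\qquad |\nabla\widetilde\varphi_j-\nabla\varphi_j|+|\widetilde w_j-w_j|\le C|\varphi_j|\frac{\log^3N}{\sqrt N},\\
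|\varphi_j-\widetilde\varphi_j-\nabla\widetilde\varphi_j^\top(\theta-\widetilde\theta_N)|\le C|\varphi_j|\frac{\log^4N}N .
\end{gathered}
\end{equation}
With Lemma \ref{lem:J}, this yields
\[
\big\|J_L^{-1/2}\big(Q_N(\widetilde\theta_N)-Q_N(\theta)\big)J_L^{-1/2}\big\|\le\frac{C\log^6N}{\sqrt N D_L}\sum_j\varphi_j^2\,\Xi_j=o_p(1).
\]
Thus \eqref{eq:Q} remains true for $Q_N(\widetilde\theta_N)$, which is invertible with probability tending to one. When it is, \eqref{eq:est} reads
\[
Q_N(\widetilde\theta_N)(\widehat\theta_N-\theta)=\sum_j\widetilde w_j\big\{\psi_j(\widetilde\varphi_j)+\psi_j'(\widetilde\varphi_j)\nabla\widetilde\varphi_j^\top(\theta-\widetilde\theta_N)\big\}.
\]
By Taylor's formula and \eqref{eq:taylor}, the term in braces differs from $\psi_j$ by at most $C\Xi_j|\varphi_j|\log^4N/N$. After multiplication by $\sqrt NJ_L^{-1/2}$, these errors contribute at most
\[
\frac{C\log^6N}{\sqrt{ND_L}}\sum_j\varphi_j^2\,\Xi_j=O_p\big(\log^6N\sqrt{D_L/N}\big)=o_p(1).
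\]
It remains to replace $\widetilde w_j$ by $w_j$. Both depend on $j$ only through $\ell_j$, so
\[
\Big|\sqrt NJ_L^{-1/2}\sum_j(\widetilde w_j-w_j)\psi_j\Big|\le\frac{C\log^4N}{\sqrt{D_L}}\sum_{\ell=1}^L|\phi_\ell|\,\Big|\sum_{j:\ell_j=\ell}\psi_j\Big|.
\]
The inner sum has second moment at most $C(2\ell+1)/N$. By the Cauchy--Schwarz inequality, the right-hand side has expectation at most $C\log^4N\sqrt{L/N}=o(1)$. We have shown that
\[
\big(\overline Q_N+o_p(1)\big)\sqrt NJ_L^{1/2}(\widehat\theta_N-\theta)=\Delta_N+o_p(1),
\]
which is the expansion. The last assertions follow from $J_L\succeq J_2\succeq c\,\Id$ and $(J_L^{-1})_{22}=1/I_L$.
\end{proof}

\subsection{Asymptotic Normality}

Define the deterministic quantities
\[
\Omega_N=\overline Q_N^{-1}V_N\overline Q_N^{-1},\qquad \epsilon_N=\frac1N\sum_{j=1}^pj|u_j|^2,\qquad q_j=\frac{\Var\big(z_j(0)\mid z_i(0),\,i<j\big)}{\Var\big(a_j(0)\mid a_i(0),\,i<j\big)} .
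\]
The number $\epsilon_N$ does not depend on $\Sigma$. It measures the proportion of degrees of freedom lost in the regressions. The main theorem is preceded by two lemmas, on the score and on its variance, which again assume Conditions \ref{cond:model} and \ref{cond:L}.

\begin{lemma}\label{lem:score}
For each $\xi\in\reals^2$, $\ \Ex\exp(\ii\xi^\top\Delta_N)=\exp(-\xi^\top V_N\xi/2)+o(1)$.
\end{lemma}

\begin{lemma}\label{lem:var}
\begin{enumerate}[label=\textup{(\alph*)}]
\item We have $\epsilon_N\le2p/N\le1/4$. If $\alpha_0\ge1$, then $\sup_{\Theta_N}\epsilon_N\to0$.
\item If $\Sigma$ is diagonal, then $|\Ex v_j-(1-\varphi_j^2)|\le Cj/N$.
\item For fixed $\theta$, $\Sigma$ and $j$, we have $\Ex v_j\to q_j$, and $0<q_j\le1-\varphi_j^2$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th:clt}
Suppose that Conditions \ref{cond:model} and \ref{cond:L} hold, and let $d_{\mathrm{BL}}$ be the bounded Lipschitz distance between laws.
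\begin{enumerate}[label=\textup{(\roman*)}]
\item As $N\to\infty$,
\[
\sup_{\theta\in\cK}\ \sup_{\Sigma\in\cC}\ d_{\mathrm{BL}}\Big(\sqrt NJ_L^{1/2}(\widehat\theta_N-\theta),\ \cN(0,\Omega_N)\Big)\to0 .
\]
\item For every $\Sigma\in\cC$ we have $\Omega_N\preceq(1+C\epsilon_N)\Id$, and for diagonal $\Sigma$ we have $\|\Omega_N-\Id\|\le C\epsilon_N$. Here $\epsilon_N\le1/4$ always, and $\epsilon_N\to0$ if $L^2=o(N)$ or if $\theta$ is fixed with $\alpha\ge1$.
\item Fix $\theta$ with $\alpha>1$ and $\Sigma\in\cC$, and let $L_N\to\infty$. Then $\sqrt N(\widehat\alpha_N-\alpha)\overset d\to\cN(0,\sigma^2(\theta,\Sigma))$, where
\[
0<\sigma^2(\theta,\Sigma)=\frac1{I_\infty^2}\sum_{j\ge1}\frac{\varphi_j^2(\log\ell_j-b_\infty)^2}{(1-\varphi_j^2)^2}\,q_j\le\frac1{I_\infty},
\]
with equality on the right if $\Sigma$ is diagonal.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:nls}
In our notation, the variance in \eqref{eq:CD} is
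\begin{equation}\label{eq:nls}
\sigma^2_{\NLS}=\frac{\sum_\ell\pi_\ell C_{\ell;Z}^2(\log\ell-b')^2}{\big(\sum_\ell\pi_\ell C_{\ell;Z}(\log\ell-b')^2\big)^2},\qquad b'=\frac{\sum_\ell\pi_\ell C_{\ell;Z}\log\ell}{\sum_\ell\pi_\ell C_{\ell;Z}} .
\end{equation}
By the definition of $b'$, the sum in the denominator equals $\sum_\ell\pi_\ell C_{\ell;Z}(\log\ell-b')(\log\ell-b_\infty)$. The Cauchy--Schwarz inequality then gives $\sigma^2_{\NLS}\ge1/I_\infty$. Equality would force $C_{\ell;Z}(\log\ell-b')$, which tends to zero, to be a nonzero multiple of $\log\ell-b_\infty$. So the inequality is always strict. As $\alpha\downarrow1$ with $G$ and $\gamma$ fixed, $\sigma^2_{\NLS}$ has a positive limit, whereas $\liminf I_\infty\ge\sup_LI_L(G,1)=\infty$. The ratio of the two variances therefore diverges.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:clt}]
By Lemma \ref{lem:psi}(c),
\[
\overline Q_N\succeq\Id/3,\qquad\|\overline Q_N-\Id\|\le C\epsilon_N,\qquad 0\preceq V_N\preceq(1+C\epsilon_N)\Id .
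\]
In particular, $\|\overline Q_N^{-1}-\Id\|\le C\epsilon_N$. For diagonal $\Sigma$, Lemma \ref{lem:var}(b) gives $\|V_N-\Id\|\le C\epsilon_N$. Together with Lemma \ref{lem:var}(a), this proves (ii).

Take any sequence $(\theta_N,\Sigma_N)\in\cK\times\cC$. Every subsequence has a further subsequence along which $\overline Q_N$ and $V_N$ converge. Along it, Lemma \ref{lem:score}, Theorem \ref{th:cons} and Slutsky's theorem show that $\sqrt NJ_L^{1/2}(\widehat\theta_N-\theta_N)$ converges in law to $\cN(0,\lim\Omega_N)$. This proves (i).

In case (iii), $\overline Q_N\to\Id$ and $J_L\to J_\infty$. By Lemma \ref{lem:var}(c) and dominated convergence,
\[
J_L^{1/2}V_NJ_L^{1/2}=\sum_{j\le p}\Ex[v_j]\,w_jw_j^\top\to\sum_{j\ge1}q_jw_jw_j^\top .
\]
Hence $\sqrt N(\widehat\theta_N-\theta)$ has a centered Gaussian limit with covariance $\sum_jq_jJ_\infty^{-1}w_jw_j^\top J_\infty^{-1}$. By \eqref{eq:inv}, its $(2,2)$ entry is $\sigma^2(\theta,\Sigma)$. The bounds follow from $0<q_j\le1-\varphi_j^2$, and $q_j=1-\varphi_j^2$ for diagonal $\Sigma$.
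\end{proof}

\subsection{Minimax Optimality}

For an estimator $\check\alpha_N$ and $\rho>0$, consider the local risk
\[
\cR_N(\check\alpha_N,\rho)=\sup_{\theta\in\Theta_N}\ \sup_{\Sigma\in\cC}\ \Pr\nolimits_{\theta,\Sigma}\big(|\check\alpha_N-\alpha|>\rho\big).
\]
Unless otherwise stated, $\inf_{\check\alpha_N}$ runs over all measurable functions of the complete fields $T(\cdot,0),\dots,T(\cdot,N)$.

The lower bounds use a curve through $\theta_0$. Given integers $2\le M=M_N\le N$, put
\begin{equation}\label{eq:path}
s_N=(NI_M(\theta_0))^{-1/2},\qquad \theta_{N,\tau}=\big(G_0e^{\tau s_Nb_M(\theta_0)},\ \alpha_0+\tau s_N\big),\qquad\tau\in\reals .
\end{equation}
Since $s_N\le CN^{-1/2}$ and $0\le b_M\le\log N$, for each $\tau$ we have $\theta_{N,\tau}\in\Theta_N$ eventually. The next two lemmas deal with the multipoles below and above $M$. All the laws in them are those of the observations at the times $0,\dots,N$.

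\begin{lemma}\label{lem:lan}
Let $\Sigma$ be diagonal. The laws of $T_M$ under $\theta_{N,\tau}$ satisfy \eqref{eq:lan}. If $\alpha_0>1$ and $M\to\infty$, then for each $\tau$ the total variation distance between the laws of $T-T_M$ under $\theta_{N,\tau}$ and under $\theta_0$ tends to zero.
\end{lemma}

\begin{lemma}\label{lem:prior}
Let $\alpha_0>0$ and $M^2/N\to\infty$. There are prior distributions for $\Sigma$ on $\cC$, not depending on $\tau$, such that the mixed laws have the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The fields $T_M$ and $T-T_M$ are independent, and $T_M$ has the same law as under a fixed diagonal $\Sigma$.
\item For each $\tau$, the total variation distance between the laws of $T-T_M$ under $\theta_{N,\tau}$ and under $\theta_0$ tends to zero.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th:minimax}
Suppose that Conditions \ref{cond:model} and \ref{cond:L} hold, and fix $\theta_0\in\Theta$. The identity
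\begin{equation}\label{eq:exact}
\lim_{N\to\infty}\cR_N(\widehat\alpha_N,x\rho_N)=\lim_{N\to\infty}\Big[\inf_{\check\alpha_N}\cR_N(\check\alpha_N,x\rho_N)\Big]=\Pi(x),\qquad x>0,
\end{equation}
holds in each of the following cases.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\alpha_0>1$, $L_N\to\infty$ and $\rho_N=(NI_\infty(\theta_0))^{-1/2}$. Here \eqref{eq:exact} also holds if the supremum over $\cC$ is replaced by one known diagonal $\Sigma$.
\item $\alpha_0=1$, $L_N=L_N^*$ and $\rho_N=\sqrt{48}\,|G_0|^{-1}(N\log^3N)^{-1/2}$.
\item $\alpha_0>0$, $L_N^2=o(N)$ and $\rho_N=(NI_{L_N}(\theta_0))^{-1/2}$, the infimum being over estimators based on $T_{L_N}$.
\end{enumerate}
Furthermore, let $0<\alpha_0<1$, $L_N=L_N^*$ and $\rho_N=N^{-1+\alpha_0/2}$. Then there is $c>0$ such that, for all $x>0$ and all positive sequences $x_N\to0$,
\begin{equation}\label{eq:rate}
\limsup_{N\to\infty}\cR_N(\widehat\alpha_N,x\rho_N)\le\Pi(cx),\qquad \inf_{\check\alpha_N}\cR_N(\check\alpha_N,x_N\rho_N)\to1 .
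\end{equation}
\end{theorem}

\begin{remark}
In cases (i)--(iii), it follows from \eqref{eq:local} and \eqref{eq:pilot} that the interval $\widehat\alpha_N\pm x(NI_L(\widetilde\theta_N))^{-1/2}$ has asymptotic coverage at least $1-\Pi(x)$ at $\theta_0$, uniformly in $\Sigma$. We do not identify the best constant in \eqref{eq:rate}, and we do not claim that $\widehat\alpha_N$ is efficient at each individual nondiagonal $\Sigma$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:minimax}]
We begin with the upper bounds. The variable $\sqrt{NI_L}(\widehat\alpha_N-\alpha)$ is the inner product of $\sqrt NJ_L^{1/2}(\widehat\theta_N-\theta)$ with the unit vector $\sqrt{I_L}\,J_L^{-1/2}(0,1)^\top$. By Theorem \ref{th:clt}, along any sequence in $\Theta_N\times\cC$ it is tight, and its limit laws are centered Gaussian with variance at most $C$. In cases (i)--(iii) that variance is at most $1$, by Lemma \ref{lem:var}(a). In view of \eqref{eq:Iasym} and \eqref{eq:local}, this gives $\limsup\cR_N(\widehat\alpha_N,x\rho_N)\le\Pi(x)$ in cases (i)--(iii), and the first part of \eqref{eq:rate}.

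For the lower bounds, we claim that
\begin{equation}\label{eq:lower}
\liminf_{N\to\infty}\cR_N(\check\alpha_N,xs_N)\ge\Pi(x),\qquad x>0,
\end{equation}
in three situations: when $\check\alpha_N$ depends only on $T_M$; when $\alpha_0>1$ and $M\to\infty$; and when $M^2/N\to\infty$. In the first two, we fix any diagonal $\Sigma$. In the third, we bound the supremum over $\Sigma$ from below by the average under the prior of Lemma \ref{lem:prior}. In each situation $T_M$ and $T-T_M$ are independent. By Lemmas \ref{lem:lan} and \ref{lem:prior}, replacing the law of $T-T_M$ under $\theta_{N,\tau}$ by its law under $\theta_0$ changes the error probability of $\check\alpha_N$ by $o(1)$, for each $\tau$. The resulting laws satisfy \eqref{eq:lan}. Applying \eqref{eq:lam} to $\check\tau_N=(\check\alpha_N-\alpha_0)/s_N$ proves \eqref{eq:lower}.

Case (iii) follows with $M=L_N$, and case (i) with $M=N$. Case (ii) follows with $M=\lceil\sqrt N\log N\rceil$, since then $I_M(\theta_0)\sim G_0^2\log^3N/48$. For the second part of \eqref{eq:rate}, we may assume $x_N\ge N^{-1/2}$ by monotonicity, and take $M=\lceil\sqrt N/x_N\rceil$. By \eqref{eq:Iasym}, $s_N$ is of the order of $x_N^{1-\alpha_0}\rho_N$, so that $x_N\rho_N=o(s_N)$. It remains to let $x\downarrow0$ in \eqref{eq:lower}.
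\end{proof}

\section{Proofs of the auxiliary results}\label{sec:proofs}

The lemmas are proved in the order in which they were stated.

\begin{proof}[Proof of Lemma \ref{lem:J}]
The bounds on $D_L$ follow from $(2\ell+1)\phi_\ell^2\le\pi_\ell\le C\ell^{1-2\alpha}$ and $L\le\sqrt N$. For $2\le\ell\le L$, let $\ell'=\lfloor\ell/2\rfloor$. Then $\pi_\ell\le3\pi_{\ell'}$ and
\[
(\log\ell-b_L)^2+(\log\ell'-b_L)^2\ge\tfrac12\log^22 .
\]
Multiply by $\pi_\ell$ and sum. Each $\ell'$ occurs at most twice, so $7I_L\ge\frac12(D_L-\pi_1)\log^22$. As $\pi_1\le C\pi_2$, we get $I_L\ge cD_L$, and hence $\det J_L\ge cD_L^2$. Since $\tr J_L\le CD_L\log^2N$, the claim follows from $\|J_L^{-1}\|\le\tr J_L/\det J_L$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:psi}]
We condition on $\cF_{j-1}$, drop the index $j$, and write $\|\cdot\|_k$ for the conditional $L^k$ norm. The function \eqref{eq:psi} is unchanged when $e$ and $y$ are multiplied by the same number, so we may take $\sigma_j=1$. For $i<j$, the projection $P$ annihilates the vectors $(z_i(t))_{t=1}^N=x_i^+-\varphi_ix_i^-$, and therefore also the $\eta_i$. By \eqref{eq:chol} and \eqref{eq:lag},
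\[
e:=e(\varphi)=P\eta,\qquad y=P(A\eta+\mu),\qquad \Ex_j|y|^2=\lambda,
\]
where $A=A(\varphi)$, $P$ and $\mu$ are fixed and $\eta$ is standard Gaussian. In particular, $\psi_j$ is $\cF_j$-measurable.

\emph{Step 1: negative moments.} We have $AA^\top\succeq(1+|\varphi|)^{-2}\sB\sB^\top$, and $\sB\sB^\top$ is a projection of rank $N-1$. So $PA$ has at least $r-1$ singular values not smaller than $(1+|\varphi|)^{-1}\ge1/2$, and
\begin{equation}\label{eq:lambda}
\lambda\ge\frac{r-1}{(1+|\varphi|)^2}\ge cN .
\end{equation}
By the singular value decomposition, $|y|^2=\sum_i(\varsigma_ig_i+\nu_i)^2$, where the $g_i$ are independent and standard Gaussian, $0\le\varsigma_i\le C$ and $\sum_i(\varsigma_i^2+\nu_i^2)=\lambda$. Thus
\[
\Ex_j\exp(-t|y|^2)=\prod_i(1+2t\varsigma_i^2)^{-1/2}\exp\Big(-\frac{t\nu_i^2}{1+2t\varsigma_i^2}\Big).
\]
For $t\le1$, this is at most $\exp(-ct\lambda)$. For $t\ge1$, it is bounded by both $\exp(-c\lambda)$ and $(1+t/2)^{-(r-1)/2}$, hence by their geometric mean. Integrating against $t^{k-1}dt$, we obtain, for each fixed $k$ and large $N$,
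\begin{equation}\label{eq:neg}
\big\||y|^{-2}\big\|_k\le C_k/\lambda,\qquad\text{and consequently}\qquad\big\||e|^2/|y|^2\big\|_k\le C_k .
\end{equation}

\emph{Step 2: exact centering.} Consider the vector field $f(\eta)=|e|^2y-(e^\top y)e$. It satisfies $\eta^\top f(\eta)=0$, and
\begin{align*}
\operatorname{div}f&=\big(2e^\top y+|e|^2\tr(PA)\big)-\big(e^\top y+e^\top Ae+r\,e^\top y\big)\\
&=|e|^2\tr(PA)-e^\top Ae-(r-1)e^\top y .
\end{align*}
The derivative of $|y|^2$ in the direction $f$ is $2y^\top Af$. Comparing with \eqref{eq:psi}, we find that
\[
\operatorname{div}\big(f/|y|^2\big)=-(r-1)\psi(\varphi).
\]
For $\varepsilon>0$, Gaussian integration by parts gives
\[
\Ex_j\operatorname{div}\frac f{|y|^2+\varepsilon}=\Ex_j\frac{\eta^\top f}{|y|^2+\varepsilon}=0 .
\]
This divergence is bounded by $CN(1+|e|^2/|y|^2)$, which is integrable by \eqref{eq:neg}. Letting $\varepsilon\downarrow0$ proves $\Ex_j\psi(\varphi)=0$.

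\emph{Step 3: linearization.} Write
\[
\psi(\phi)=\frac{W(\phi)}{|y|^2}+R(\phi),\qquad W(\phi)=e(\phi)^\top y-\frac{|e(\phi)|^2\tr(PA(\phi))}r .
\]
The remainder $R(\phi)$ is a quadratic form in the vector $e(\phi)/|y|=(e-(\phi-\varphi)y)/|y|$. The matrix of this form and its first two derivatives have norm at most $C/N$ for $|\phi|\le\bar g$. Hence, on that interval,
\[
|R|+|R'|+|R''|\le\frac CN\Big(1+\frac{|e|^2}{|y|^2}\Big).
\]
Differentiating $W/|y|^2$ in the same way gives $\Xi\le C(1+|e|^2/|y|^2)$, so that $\Ex\,\Xi\le C$.

At $\phi=\varphi$ we have
\begin{equation}\label{eq:W}
W=\eta^\top(PA-\beta P)\eta+\eta^\top P\mu,\qquad W'=-|y|^2+2\beta\,e^\top y-\frac{|e|^2\tr(PA^2)}r .
\end{equation}
Therefore $\Ex_jW=0$ and $\Ex_jW'=-\lambda h$, while
\begin{align*}
\Ex_jW^2&=\|PA-\beta P\|_{\HS}^2+\tr\big((PA-\beta P)^2\big)+|P\mu|^2\\
&=\lambda+\tr((PA)^2)-2r\beta^2=\lambda^2v/N .
\end{align*}
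In particular, $v\ge0$. By \eqref{eq:lambda}, $h$ and $v$ are bounded. The variables $W$, $W'$ and $|y|^2$ are polynomials of degree two in $\eta$, with variances at most $C(N+|P\mu|^2)\le C\lambda$. After centering, their $L^k$ norms are thus at most $C_k\sqrt\lambda$. Now
\[
\psi(\varphi)-\frac W\lambda=\frac{W(\lambda-|y|^2)}{\lambda|y|^2}+R,\qquad \psi'(\varphi)+h=\frac{W'+h|y|^2}{|y|^2}+R',
\]
and $W'+h|y|^2$ is centered. H\"older's inequality, \eqref{eq:lambda} and \eqref{eq:neg} give
\begin{equation}\label{eq:lin}
\Big\|\psi(\varphi)-\frac W\lambda\Big\|_2\le\frac CN,\qquad\|\psi'(\varphi)+h\|_2\le\frac C{\sqrt N},\qquad\Big\|\frac{|y|^2}\lambda-1\Big\|_2\le\frac C{\sqrt N}.
\end{equation}
This completes the proof of (a) and (b).

\emph{Step 4: proof of} (c). Let $\bar r=N-r\le2j$. The matrices $A$ and $A^2$ have zero trace, and $\Id-P$ has rank $\bar r$. Hence
\[
|\tr(PA)|\le\bar r\|A\|,\qquad|\tr(PA^2)|\le\bar r\|A\|^2,\qquad|\tr((PA)^2)|\le2\bar r\|A\|^2 .
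\]
With \eqref{eq:lambda}, these bounds give $|h-1|+|v-N/\lambda|\le Cj/N$. Next,
\[
\lambda\ge\|A\|_{\HS}^2-\bar r\|A\|^2\ge\frac N{1-\varphi^2}-Cj .
\]
It follows that $N/\lambda\le(1-\varphi^2)(1+Cj/\lambda)\le(1-\varphi^2)(1+Cj/N)$, which yields the upper bound on $v$. Finally, $\bar r/r\le1/3$ by Condition \ref{cond:L}, so
\[
h\ge1-\Big(\frac{1+|\varphi|}{1-|\varphi|}\Big)^2\frac{\bar r+2\bar r^2/r}{r-1}\ge1-\frac59\Big(\frac{1+|\varphi|}{1-|\varphi|}\Big)^2\frac r{r-1}.
\]
Since $\varphi_j\to0$ uniformly on $\cK$, this is at least $1/3$ for all $j$ beyond some $j_0$ which depends only on $\cK$. For $j\le j_0$ we use $|h-1|\le Cj_0/N$ instead.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Let $\mathbf a(t)=(a_j(t))_{j\le p}$ and $\mathbf z(t)=(z_j(t))_{j\le p}$, and let $\Phi_p=\operatorname{diag}(\varphi_1,\dots,\varphi_p)$. Denote by $\Sigma_p$ the covariance matrix of $\mathbf z(t)$, and by $\Gamma=\sum_{k\ge0}\Phi_p^k\Sigma_p\Phi_p^k$ that of $\mathbf a(t)$. Let $X$ be the $N\times2p$ matrix whose $t$-th row is
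\[
\big(\mathbf a(t-1)^\top\Gamma^{-1/2},\ \mathbf z(t)^\top\Sigma_p^{-1/2}\big).
\]

\emph{Step 1: the matrix $X$ is well conditioned.} Each row is standard Gaussian, so $\Ex X^\top X=N\,\Id$. Moreover,
\[
(\Ex XX^\top)_{t,t'}=\tr\big(\Gamma^{-1}\Phi_p^{|t-t'|}\Gamma\big)+p\,\mathbf 1_{t=t'}=\sum_{j\le p}\varphi_j^{|t-t'|}+p\,\mathbf 1_{t=t'},
\]
which does not depend on $\Sigma$. Summing along rows and using Lemma \ref{lem:J},
\[
\|\Ex XX^\top\|\le2p+C\sum_{j\le p}|\varphi_j|\le2p+C\sqrt{pD_L}\le N/4+o(N).
\]

We claim that
\begin{equation}\label{eq:vX}
v(X)^2\le CL .
\end{equation}
The last $p$ columns of $X$ have independent standard entries, so it suffices to consider the first $p$. Their covariance matrix is block Toeplitz. Its norm is at most the supremum of the norm of its symbol, that is,
\[
\sup_{|z|=1}\big\|\Sigma_p^{1/2}(\Id-z\Phi_p)^{-1}\Gamma^{-1/2}\big\|^2 .
\]
For a unit vector $u\in\mathbb C^p$, let $f(z)=\Sigma_p^{1/2}(\Id-z\Phi_p)^{-1}\Gamma^{-1/2}u$. By Parseval's identity and the definition of $\Gamma$, the mean of $|f|^2$ on the unit circle is $1$. Each coordinate of $f$ lies in the span of the $L$ functions $(1-\phi_\ell z)^{-1}$, $\ell\le L$. An orthonormal basis of this span is the Takenaka--Malmquist system (see \cite{NG97})
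\[
f_\ell(z)=\frac{(1-\phi_\ell^2)^{1/2}}{1-\phi_\ell z}\prod_{k<\ell}\frac{z-\phi_k}{1-\phi_kz},\qquad\ell=1,\dots,L.
\]
On the unit circle, $|f_\ell|^2\le(1+|\phi_\ell|)/(1-|\phi_\ell|)$. The Cauchy--Schwarz inequality, applied to each coordinate, gives $|f(z)|^2\le\sum_\ell|f_\ell(z)|^2\le CL$. This proves \eqref{eq:vX}.

Since $L\le\sqrt N$, inequality \eqref{eq:bbvh} with $t=\log N$ shows that $s_{\min}(X)\ge(1/2-o(1))\sqrt N$ with probability $1-o(1)$. So, with probability $1-o(1)$, $X$ belongs to the set $\mathcal G$ of $N\times2p$ matrices with $s_{\min}\ge\sqrt N/3$.

\emph{Step 2: Lipschitz functions on $\mathcal G$.} Say that a random variable \emph{concentrates} if it differs from a deterministic number by $o_p(1)$. Suppose that a real function of $X$ is $CN^{-1/2}$-Lipschitz on $\mathcal G$ for the operator norm, and hence for the Hilbert--Schmidt norm. Its restriction to $\mathcal G$ extends to all matrices with the same Lipschitz constant. By \eqref{eq:vX} and the Gaussian Poincar\'e inequality, the extension has variance at most $CL/N=o(1)$. Therefore the function concentrates.

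The span of $\{x_i^\pm:i<j\}$ equals that of $\{x_i^-,(z_i(t))_{t=1}^N:i<j\}$. It is therefore $X\mathcal V_j$, for a deterministic subspace $\mathcal V_j\subset\reals^{2p}$ of dimension $2(j-1)$. Likewise, $x_j^-=X\chi_j$ for a deterministic $\chi_j\notin\mathcal V_j$. Thus $r_j=N-2(j-1)$ on $\mathcal G$, and
\[
|y_j|=\min\{|Xu|:u\in\chi_j+\mathcal V_j\}.
\]
Let $X,X'\in\mathcal G$ and $d=3N^{-1/2}\|X-X'\|$. For all $u$ we have $|(X-X')u|\le d\,|Xu|$. With primes for the quantities built from $X'$, this implies
\[
|y_j'|\le(1+d)|y_j|,\qquad\|P_j'(\Id-P_j)\|\le d .
\]
The same bounds hold with $X$ and $X'$ exchanged. Since $P_j'-P_j=P_j'(\Id-P_j)-(\Id-P_j')P_j$, we obtain $\big|\log|y_j'|-\log|y_j|\big|\le d$ and $\|P_j'-P_j\|\le2d$. Consequently, $\log|y_j|$ and the three variables
\[
N^{-1}\tr(P_jA_j),\qquad N^{-1}\tr(P_jA_j^2),\qquad N^{-1}\tr((P_jA_j)^2)
\]
concentrate. By \eqref{eq:lin}, $\log\lambda_j=2\log(|y_j|/\sigma_j)+o_p(1)$ concentrates too. So does $N/\lambda_j$, because it is bounded. Now $h_j$ and $v_j$ are fixed polynomials in $N/\lambda_j$, $N/r_j$ and the three normalized traces, all of which are bounded. Hence $h_j$ and $v_j$ are bounded and concentrate, uniformly in $j$. This gives the claim.
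\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:score}]
Let $W_j$ be as in \eqref{eq:W}. Given $\cF_{j-1}$, the variable $\sqrt NW_j/\lambda_j$ is a centered Gaussian polynomial of degree two with variance $v_j\le C$. The eigenvalues of its quadratic part are $O(N^{-1/2})$, so \eqref{eq:cf} applies to it. For centered $U$ and $U'$,
\[
|\Ex e^{\ii sU}-\Ex e^{\ii sU'}|\le s^2\|U-U'\|_2(\|U\|_2+\|U'\|_2),
\]
because the derivative of $x\mapsto e^{\ii x}-\ii x$ has modulus at most $|x|$. Combining these two facts with \eqref{eq:lin}, we find that, for $s$ in any bounded set,
\[
\big|\Ex_j\exp(\ii s\sqrt N\psi_j)-\exp(-s^2v_j/2)\big|\le Cs^2/\sqrt N .
\]
Put $t_j=\xi^\top u_j(1-\varphi_j^2)^{-1/2}$, so that $\sum_jt_j^2\le C|\xi|^2$. Let $F_j=\Ex\exp(\ii\sum_{k\le j}t_k\sqrt N\psi_k)$, with $F_0=1$. Conditioning on $\cF_{j-1}$ gives
\[
\big|F_j-\exp(-t_j^2\,\Ex v_j/2)\,F_{j-1}\big|\le t_j^2\big(CN^{-1/2}+\Ex|v_j-\Ex v_j|\big).
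\]
We iterate this bound and apply Lemma \ref{lem:conc}. The result is $F_p=\exp(-\sum_jt_j^2\,\Ex v_j/2)+o(1)$, as claimed.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
(a) The first bound follows from $\sum_j|u_j|^2=2$. By \eqref{eq:inv} and $I_L\le D_L\log^2L$, we have $|u_j|^2\le C\varphi_j^2\log^2L/I_L$. Since $j\le3\ell_j^2$, \eqref{eq:local} gives
\[
\sup_{\Theta_N}\epsilon_N\le\frac{C\log^2L}{NI_L(\theta_0)}\sum_{\ell=1}^L\ell^{3-2\alpha_0}.
\]
If $\alpha_0>1$, then $I_L\ge I_2>0$ and the sum is $O(N^{1-c})$, so the bound tends to zero. If $\alpha_0=1$, then by \eqref{eq:Iasym} the bound is at most $CL^2/(N\log L)\le C/\log N$.

(b) For diagonal $\Sigma$, the $c_{ji}$ in \eqref{eq:lag} vanish. Hence $\Ex|\mu_j|^2\le C$ and $\Ex\lambda_j\le N/(1-\varphi_j^2)+C$. Jensen's inequality gives $\Ex[N/\lambda_j]\ge1-\varphi_j^2-C/N$, and the claim follows from Lemma \ref{lem:psi}(c).

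(c) By the ergodic theorem, $|y_j|^2/N$ converges almost surely to the variance of $a_j(0)$ given $a_i(0)$ and $z_i(1)$, $i<j$. This variance is positive. The $z_i(1)$ can be omitted from the conditioning, because they are independent of $T(\cdot,0)$. By \eqref{eq:lin}, $N/\lambda_j\to q_j>0$ in probability. Lemma \ref{lem:psi}(c) and bounded convergence give $\Ex v_j\to q_j\le1-\varphi_j^2$.
\end{proof}

In the last two proofs, constants may depend on $\theta_0$ and $\tau$, and $\phi_\ell$, $\varphi_j$, $\pi_\ell$, $b_M$ are evaluated at $\theta_0$. For real $u\ge1$, put
\[
\kappa(u)=s_N(b_M-\log u),\qquad\delta(u)=G_0u^{-\alpha_0}\big(e^{\tau\kappa(u)}-1\big).
\]
By \eqref{eq:path},
\begin{equation}\label{eq:norm}
\phi_\ell(\theta_{N,\tau})=\phi_\ell+\delta(\ell),\qquad N\sum_{\ell\le M}\pi_\ell\,\kappa(\ell)^2=1,\qquad\max_{\ell\le M}|\kappa(\ell)|\to0 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:lan}]
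The processes $a_j$ are independent, and we may rescale them to unit innovation variance. Write $\delta_j=\delta(\ell_j)$. By \eqref{eq:norm}, $\delta_j=\tau\varphi_j\kappa(\ell_j)(1+o(1))$ uniformly in $\ell_j\le M$. The Kullback--Leibler divergence between the two laws of $T_M(\cdot,0)$ is at most $C\sum_{\ell_j\le M}\delta_j^2=O(1/N)$. So the initial values contribute $o_p(1)$, and under $\theta_0$ the log-likelihood ratio is
\[
\sum_{\ell_j\le M}\delta_j\sum_{t=1}^Nz_j(t)a_j(t-1)-\frac12\sum_{\ell_j\le M}\delta_j^2\sum_{t=1}^Na_j(t-1)^2+o_p(1).
\]
The second double sum has mean $\tau^2+o(1)$ and variance at most $CN\sum_{\ell_j\le M}\delta_j^4=o(1)$. The first differs by $o(1)$ in $L^2$ from $\tau U_N$, where
\[
U_N=\sum_{\ell_j\le M}\varphi_j\kappa(\ell_j)\sum_{t=1}^Nz_j(t)a_j(t-1).
\]
By \eqref{eq:norm}, $U_N$ is centered with variance $1$. By \eqref{eq:lag}, it is a quadratic form in the independent standard Gaussian variables $z_j(t)$ and $(1-\varphi_j^2)^{1/2}a_j(0)$, with eigenvalues bounded by $C\max_{\ell\le M}|\kappa(\ell)|=o(1)$. Hence $U_N\overset d\to\cN(0,1)$ by \eqref{eq:cf}.

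If $\alpha_0>1$, then $b_M$ is bounded, and $|\delta(\ell)|\le CN^{-1/2}\ell^{-(1+\alpha_0)/2}$ for all $\ell$. The Kullback--Leibler divergence between the two laws of $T-T_M$ is at most
\[
CN\sum_{\ell>M}(2\ell+1)\delta(\ell)^2\le C\sum_{\ell>M}\ell^{-\alpha_0},
\]
which tends to zero if $M\to\infty$. Pinsker's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prior}]
\emph{Step 1: the size of the perturbation.} Let $\omega=|\kappa(M)|+s_N$, which tends to zero. We have $\kappa(\ell)=\kappa(M)+s_N\log(M/\ell)$, and the functions $1$ and $\log x$ are linearly independent on $[1/2,1]$. By a Riemann sum approximation, $\sum_{M/2\le\ell\le M}\kappa(\ell)^2\ge cM\omega^2$. Then \eqref{eq:norm} gives $NM^{2-2\alpha_0}\omega^2\le C$.

For $u\ge M$ we have $|\kappa(u)|\le\omega(1+\log(u/M))$, so $e^{|\tau\kappa(u)|}\le C(u/M)^{\alpha_0/4}$. Also,
\[
u\delta'(u)=-\alpha_0\delta(u)-\tau s_NG_0u^{-\alpha_0}e^{\tau\kappa(u)} .
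\]
It follows that
\begin{equation}\label{eq:delta}
|\delta(u)|+u|\delta'(u)|\le C\omega M^{-\alpha_0}\Big(\frac uM\Big)^{-\alpha_0/2}\le\frac C{M\sqrt N}\Big(\frac uM\Big)^{-\alpha_0/2},\qquad u\ge M .
\end{equation}

\emph{Step 2: the prior.} Set $n=2N+1$, $d_{M+1}=4n$, and $d_\ell=\lceil4n\ell(\ell/M)^{\alpha_0/2}\rceil$ for $\ell\ge M+2$. Then
\begin{equation}\label{eq:sum}
\sum_{\ell>M}\frac1\ell\Big(\frac\ell M\Big)^{-\alpha_0/2}\le\frac2{\alpha_0},\qquad\sum_{\ell>M}\frac n{d_\ell}\le C .
\end{equation}
For $\ell\ge M+2$, let $O_\ell$ be a $d_{\ell-1}\times d_\ell$ matrix with independent $\cN(0,1/d_\ell)$ entries. Put $B_{M+1}=\Id$ and $B_\ell=O_{M+2}\cdots O_\ell$. For $\ell>M$, let $\xi_{\ell,m}$ be standard Gaussian vectors in $\reals^{d_\ell}$. All these variables are independent. Given them, define the noise by
\[
\ell^2z_{\ell,m}(t)=\begin{cases}\eta_{\ell,m}(t),&\ell\le M,\\[2pt] \zeta(t)^\top B_\ell\,\xi_{\ell,m}+\ell^{-\alpha_0N/2}\eta_{\ell,m}(t),&\ell>M.\end{cases}
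\]
Here the vectors $\zeta(t)\sim\cN(0,\Id/d_{M+1})$ in $\reals^{d_{M+1}}$ and the variables $\eta_{\ell,m}(t)\sim\cN(0,1)$ are independent of each other and of all the rest.

Given $(O_\ell)$ and $(\xi_{\ell,m})$, this noise is Gaussian, independent and identically distributed in time. Its covariance $\Sigma$ dominates an injective diagonal operator. Since $\Ex|\zeta(t)^\top B_\ell|^2=1$, we also have $\Ex\tr\Sigma<\infty$. Thus $\Sigma\in\cC$ almost surely, and we take its law as the prior. Property (a) is clear.

To prove (b), we condition in the opposite order: we fix $\zeta$ and $(O_\ell)$, and treat the $\xi_{\ell,m}$ as the source of randomness.

\emph{Step 3: a Wishart chain.} Let $H_\ell$ be the $n\times d_\ell$ matrix with rows $\zeta(t)^\top B_\ell$, $-N\le t\le N$. Put $K_\ell=H_\ell H_\ell^\top$ for $\ell>M$, and $K_M=\Id$. Given the previous matrices, the columns of $H_\ell$ are independent with law $\cN(0,K_{\ell-1}/d_\ell)$. So $(K_\ell)$ is a Markov chain. Given $K_{\ell-1}$, the matrix $K_\ell$ is distributed as $K_{\ell-1}^{1/2}\mathcal WK_{\ell-1}^{1/2}$, where $\mathcal W$ is an $n\times n$ Wishart matrix with $d=d_\ell$ degrees of freedom and mean $\Id$. It is classical (see \cite{vR88} for the second identity) that
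\[
\Ex\mathcal W^2=\Big(1+\frac{n+1}d\Big)\Id,\qquad\Ex\mathcal W^{-2}=\frac{d^2(d-1)}{(d-n)(d-n-1)(d-n-3)}\,\Id .
\]
As $d\ge4n$, both factors are at most $1+Cn/d$. For symmetric matrices, $\tr((K\mathcal W)^2)\le\tr(K^2\mathcal W^2)$. Applying this inequality to the matrices and to their inverses, we get $\Ex\tr K_\ell^{\pm2}\le(1+Cn/d_\ell)\,\Ex\tr K_{\ell-1}^{\pm2}$. By \eqref{eq:sum},
\begin{equation}\label{eq:K}
\sup_{\ell\ge M}\Ex\|K_\ell^{\pm1}\|_{\HS}^2\le Cn .
\end{equation}

Let $\sB$ now be the $n\times n$ shift. For $\ell>M$, put $g_{\ell,\tau}=(\Id-\phi_\ell(\theta_{N,\tau})\sB)^{-1}$, and set $g_{M,\tau}=\Id$. These matrices commute, and they and their inverses have bounded norms. Define
\[
\Lambda_{\ell,\tau}=g_{\ell,\tau}K_\ell\,g_{\ell,\tau}^\top,\qquad R_{\ell,\tau}=g_{\ell,\tau}g_{\ell-1,\tau}^{-1}.
\]
The bound \eqref{eq:K} also holds for $\Lambda_{\ell,\tau}$. The sequence $(\Lambda_{\ell,\tau})_{\ell\ge M}$ is a Markov chain started at $\Id$. From a state $\Lambda$, it moves to a Wishart matrix with $d_\ell$ degrees of freedom and mean $R_{\ell,\tau}\Lambda R_{\ell,\tau}^\top$.

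\emph{Step 4: the chain hardly depends on $\tau$.} Write $R_{\ell,\tau}^{-1}R_{\ell,0}=\Id+\Upsilon_\ell$. The matrix $\Upsilon_\ell$ is strictly lower triangular, so $\tr\Upsilon_\ell=0$ and $\det(\Id+\Upsilon_\ell)=1$. A Wishart matrix is a function of $d_\ell$ independent Gaussian vectors. Hence the Kullback--Leibler divergence of the transition from $\Lambda$ at parameter $0$, relative to that at parameter $\tau$, is at most
\begin{align*}
\frac{d_\ell}2\Big\{\tr\big(\Lambda^{-1}(\Id+\Upsilon_\ell)\Lambda(\Id+\Upsilon_\ell)^\top\big)-n\Big\}&=\frac{d_\ell}2\tr\big(\Lambda^{-1}\Upsilon_\ell\Lambda\Upsilon_\ell^\top\big)\\
&\le\frac{d_\ell}2\|\Upsilon_\ell\|^2\,\|\Lambda^{-1}\|_{\HS}\|\Lambda\|_{\HS}.
\end{align*}
Let $E_\ell=g_{\ell,\tau}^{-1}g_{\ell,0}$. Then $E_M=\Id$, $E_\ell=\Id-\delta(\ell)\sB g_{\ell,0}$ for $\ell>M$, and $\Upsilon_\ell=(E_\ell-E_{\ell-1})E_{\ell-1}^{-1}$. From \eqref{eq:delta} and $|\phi_\ell-\phi_{\ell-1}|\le C/\ell$, we obtain
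\[
\|\Upsilon_{M+1}\|\le\frac C{M\sqrt N},\qquad\|\Upsilon_\ell\|\le\frac C{M\sqrt N}\,\frac1\ell\Big(\frac\ell M\Big)^{-\alpha_0/2}\quad(\ell\ge M+2).
\]
By the chain rule, \eqref{eq:K} and \eqref{eq:sum}, the divergence between the laws of the two infinite chains is at most
\begin{equation}\label{eq:KL}
Cn\sum_{\ell>M}d_\ell\|\Upsilon_\ell\|^2\le\frac{Cn^2}{M^2N}\Big\{1+\sum_{\ell>M}\frac1\ell\Big(\frac\ell M\Big)^{-\alpha_0/2}\Big\}\le\frac{CN}{M^2}\to0 .
\end{equation}

For $\ell>M$, let $x^\circ_{\ell,m}$ consist of the last $N+1$ coordinates of $g_{\ell,\tau}H_\ell\,\xi_{\ell,m}$. Given $\zeta$ and $(O_\ell)$, these vectors are independent and centered Gaussian. Their covariance $\Lambda^\circ_\ell$ is the corresponding principal block of $\Lambda_{\ell,\tau}$. So the law of the family $(x^\circ_{\ell,m})$ is obtained from the law of the chain through a Markov kernel which does not depend on $\tau$. By \eqref{eq:KL} and Pinsker's inequality, the total variation distance between its laws at $\tau$ and at $0$ tends to zero.

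\emph{Step 5: return to the stationary field.} The field $T-T_M$ at the times $0,\dots,N$ is determined by the vectors $x_{\ell,m}=\ell^2(a_{\ell,m}(t))_{t=0}^N$, $\ell>M$. The vector $x^\circ_{\ell,m}$ is obtained from $x_{\ell,m}$ by deleting the contributions of $\eta_{\ell,m}$ and of $\zeta(t)$, $t<-N$. Since $|\phi_\ell(\theta_{N,\tau})|\le\ell^{-\alpha_0/2}$,
\begin{equation}\label{eq:trunc}
\Ex|x_{\ell,m}-x^\circ_{\ell,m}|^2\le CN\ell^{-\alpha_0N}.
\end{equation}

We use the following elementary bound. Let $(x,x^\circ)$ be centered and jointly Gaussian, and let the covariance $\Lambda^\circ$ of $x^\circ$ be invertible. Put $\varrho^2=\|(\Lambda^\circ)^{-1}\|\,\Ex|x-x^\circ|^2$. The covariance of $(\Lambda^\circ)^{-1/2}x$ differs from $\Id$ by at most $2\varrho+\varrho^2$ in Hilbert--Schmidt norm. For $\varrho\le1/5$, the Kullback--Leibler divergence between the laws of $x$ and $x^\circ$ is therefore at most $C\varrho^2$. So, for all $\varrho$, their total variation distance is at most $C\varrho$, with a universal $C$.

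Given $\zeta$ and $(O_\ell)$, the pairs $(x_{\ell,m},x_{\ell,m}^\circ)$ are independent, centered and jointly Gaussian. We apply the bound conditionally to each pair, sum over $(\ell,m)$, and take expectations. By \eqref{eq:K}, $\Ex\|(\Lambda_\ell^\circ)^{-1}\|\le\Ex\|\Lambda_{\ell,\tau}^{-1}\|\le CN$. With \eqref{eq:trunc} and the Cauchy--Schwarz inequality, the total variation distance between the laws of $(x_{\ell,m})$ and $(x^\circ_{\ell,m})$ is at most
\[
CN\sum_{\ell>M}(2\ell+1)\,\ell^{-\alpha_0N/2}\to0 .
\]
This holds both at $\tau$ and at $0$. Together with Step 4, it proves (b).
\end{proof}

\end{document}
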